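\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cover}{\mathrm{cover}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}

\title{Covering and Clustering Data by Lines:\\ Optimal $\eps$-Nets and Near-Optimal Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points and an integer $k$, projective clustering asks for $k$ flats that minimize the sum of distances to the points. When $k$ is large, efficient algorithms have to return more than $k$ flats, and the general methods return logarithmically more. We show that this loss is essentially unavoidable, already for lines in the plane.

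Our main tool is a framework for lower bounds on set systems in which two elements share at most one set. It shows that a small cover of a suitably randomized system behaves, around a typical element, as if its members were chosen independently. We obtain the following results.
\begin{itemize}
\item \textbf{$\eps$-Nets.} Some planar point sets require $\eps$-nets for lines of size $\Omega(\frac1\eps\log\frac1\eps)$. This matches the upper bound of Haussler and Welzl, and confirms a suggestion of Alon.
\item \textbf{Covering by lines.} For every $\gamma>0$, the fewest lines that cover $n$ points in the plane cannot be approximated in polynomial time within $(\log n)^{1-\gamma}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The greedy algorithm achieves $O(\log n)$, and the earlier lower bound was APX-hardness.
\item \textbf{Bicriteria clustering.} Under the same assumption, no polynomial time algorithm that returns $k(\log n)^{1-\gamma}$ flats approximates projective clustering within any factor.
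\item \textbf{Weak $\eps$-nets} for lines may require $\Omega(\frac1\eps\log\frac1\eps/\log\log\frac1\eps)$ points.
\end{itemize}
\end{abstract}

\section{Introduction}
Many algorithms for shape fitting use only one property of the shapes: their bounded combinatorial dimension. Such range spaces have $\eps$-nets of size $O(\frac1\eps\log\frac1\eps)$~\cite{HW}, and the nets give covers that are within a logarithmic factor of the optimum~\cite{BG}. Feldman and Langberg~\cite{FL} carried this approach from covering to clustering. Their framework produces a \emph{bicriteria} approximation for any function family of bounded dimension, at the price of a logarithmic factor in the number of centers.

When the centers are points, the triangle inequality removes that factor. When the centers are flats, no way to remove it has been found. Some increase in the number of flats is necessary, because deciding whether $k$ lines cover a planar point set is NP-hard~\cite{MT}. The known lower bounds, however, leave open whether $2k$ lines suffice.

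The obstacle is the rigidity of lines. Hard abstract set systems are built from random sets or long codes, and these cannot be drawn with points and lines. For the same reason, the size of $\eps$-nets for lines has remained undetermined since the work of Matou\v{s}ek, Seidel and Welzl~\cite{MSW} in 1990.

\subsection{This work}
We show that lines in the plane are essentially as hard as abstract set systems of bounded dimension. For $\eps$-nets our bound is tight up to a constant. For covering and bicriteria clustering it is tight up to a factor of $(\log n)^{o(1)}$.

Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:novel} describes the ideas and their origins, and Section~\ref{sec:over} presents the framework. The remaining proofs are given in full in the appendix.

\section{Concrete Contributions}\label{sec:results}
\subsection{Covering by lines and projective clustering}
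For a finite set $P\subset\REAL^2$, let $\cover(P)$ be the least number of lines whose union contains $P$. All lines of the plane may be used. The \emph{line cover} problem asks for such a set of lines.

\begin{theorem}\label{thm:hard}
Consider randomized polynomial time algorithms for line cover on $n$ integer points.
\begin{enumerate}
\item For every $\gamma>0$, none has approximation factor $(\log n)^{1-\gamma}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For some $c>0$, none has approximation factor $c\log n/(\log\log n)^2$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.
\end{enumerate}
\end{theorem}

Line cover can be approximated within $O(\log\cover(P))$~\cite{BG}. It was shown to be NP-hard in~\cite{MT} and APX-hard in~\cite{KAR,BHN}. Motivated by this problem, Kumar, Arya and Ramesh~\cite{KAR} proved logarithmic hardness for \emph{abstract} systems in which two sets share at most one element. Dumitrescu and Jiang~\cite{DJ} showed that the greedy algorithm can lose $\Omega(\log n)$ on lines. See~\cite{BFG} for recent work on the parameterized complexity. We know of no earlier result that excludes all constant factors.

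\medskip\noindent\textbf{Bicriteria approximations.}
Following~\cite{FL}, an $(\alpha,\beta)$-approximation for clustering by $k$ flats of dimension $j$ is a set of $\beta$ such flats whose cost is at most $\alpha$ times the optimum for $k$ flats. The cost may be the sum of distances, the sum of their $z$th powers, or their maximum.

\begin{corollary}\label{cor:bi}
Fix $j\ge1$ and $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm that is given $k$ and $n$ points in $\REAL^{j+1}$ computes an $(\alpha,k(\log n)^{1-\gamma})$-approximation. Here $\alpha$ may be any finite function of the input.
\end{corollary}

For the sum of distances and fixed $j$, the flats spanned by input points contain an $O(1)$-approximation (see~\cite{FL}). The algorithm of Lin and Vitter~\cite{LV}, applied to these candidates, gives an $(O(1),O(k\log n))$-approximation in polynomial time. The exponent of $\log n$ in Corollary~\ref{cor:bi} is therefore optimal.

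\subsection{$\eps$-Nets for lines}
A set $S$ is a \emph{weak $\eps$-net} of $P\subset\REAL^2$ for lines if it meets every line that contains at least $\eps|P|$ points of $P$. It is an \emph{$\eps$-net} if in addition $S\subseteq P$.

\begin{theorem}\label{thm:net}
For every sufficiently small $\eps>0$ there is a finite $P\subset\REAL^2$ all of whose $\eps$-nets for lines have size $\Omega(\frac1\eps\log\frac1\eps)$.
\end{theorem}

This order of growth was known to be necessary for abstract range spaces~\cite{KPW}, and for half-spaces in $\REAL^4$ and dual rectangle ranges~\cite{PT}. For lines, Alon~\cite{Alon} gave the first superlinear bound, and suggested that the full logarithm may be needed. Balogh and Solymosi~\cite{BSo} obtained $\frac1\eps(\log\frac1\eps)^{1/3-o(1)}$. The best earlier bound that we know of is $\frac1\eps(\log\frac1\eps)^{1/2-o(1)}$, by Balogh and Samotij~\cite{BSa}. Since lines can be slightly thickened, Theorem~\ref{thm:net} also holds for strips and for triangles.

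\begin{theorem}\label{thm:weak}
For every sufficiently small $\eps>0$ there is a finite $P\subset\REAL^2$ all of whose weak $\eps$-nets for lines have size $\Omega(\frac1\eps\log\frac1\eps/\log\log\frac1\eps)$. The natural linear program for line cover has integrality gap $\Omega(\log n/\log\log n)$.
\end{theorem}

Superlinear bounds for weak nets, with much more slowly growing factors, appear in~\cite{Alon,BSo}.

\medskip\noindent\textbf{What remains open.}
Our reduction is randomized, so it does not prove hardness from $\mathrm{P}\ne\mathrm{NP}$ alone. We also do not know whether Theorems~\ref{thm:hard} and~\ref{thm:weak} hold with the full logarithm.

\section{Novelties in proof techniques}\label{sec:novel}
\noindent\textbf{Conditioning on a fingerprint:}
As in~\cite{BSo,BSa}, we take a random part of a grid. Those papers analyze it by hypergraph containers. We instead regard an optimal solution as a random variable, and reveal a small random sample of it. The rest of the solution then looks independent along a typical line. Decorrelation by random conditioning is known as pinning or correlation rounding~\cite{Mon,RT}. The closest use of it is by Kozma and Samotij~\cite{KS}, for lower tails in hypergraphs. Theorem~\ref{thm:finger} is a variant that allows noisy observations.

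\medskip\noindent\textbf{Repeated square roots:}
One round of conditioning loses a factor of $\log\log\frac1\eps$. To avoid this we alternate conditioning with the Cauchy--Schwarz inequality. Each round halves the density of the solution, and the next round can then use a shorter fingerprint. To recover the probability of missing a line from very noisy observations we use the three-lines theorem. This step is borrowed from work on population recovery~\cite{MS,PSW}.

\medskip\noindent\textbf{Drawing a constraint graph with Gaussian integers:}
A reduction to line cover must control every line in the plane. We use a prime that splits in $\Z[i]$ to assign a lattice of points to each edge of a given bipartite graph, so that every very rich line belongs to a single vertex. The dependence on the size of the graph is a fixed polynomial, however many directions are used. The covering test on top of this configuration follows reductions from label cover to set cover~\cite{LY} and to hypergraph vertex cover~\cite{DGKR}.

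\section{Framework overview}\label{sec:over}
We write $[m]=\{1,\dots,m\}$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ use natural logarithms. All random variables are discrete.

\subsection{Linear systems and fingerprints}
\begin{definition}[linear system]
A \emph{linear system of order $r$} consists of a finite set $F$ of \emph{elements} with a probability distribution $\nu$, a finite set $X^+$ of \emph{centers}, an incidence relation $z\sim f$ between them, and a set $X\subseteq X^+$ of \emph{principal} centers. We require that:
\begin{enumerate}
\item two distinct centers are incident to at most one common element;
\item for every $f\in F$, the set $N(f)=\{x\in X: x\sim f\}$ has size $r$.
\end{enumerate}
We put $\nu^*=\max_f\nu(f)$, and $\nu(z)=\nu\{f:z\sim f\}$ for a center $z$.
\end{definition}

For $\eps$-nets the centers are points and the elements are lines. For line cover the roles are reversed.

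Suppose that every center $z$ has a random variable $Y_z$, and let $\Phi$ be another random variable. We measure the dependence that is left around $f$ after $\Phi$ is revealed by
\[
J(\Phi,f)=\sum_{z\sim f}I_\Phi\big(Y_z;\,Y_{N(f)\setminus\{z\}}\big).
\]
Here $I_\Phi$ is mutual information under the conditional law given the value of $\Phi$.

\begin{theorem}[fingerprints]\label{thm:finger}
Consider a linear system of order $r$, a random variable $\Theta$, and finite-valued variables $(Y_z)_{z\in X^+}$ that are independent given $\Theta$. For every $0<\lambda_0\le1/2$ there is a random variable $\Phi$, generated from $\Theta$ with fresh randomness, such that
\[
I(\Theta;\Phi)\le2\lambda_0\sum_{x\in X}H(Y_x)
\qquad\text{and}\qquad
\E_{\Phi}\E_{f\sim\nu}J(\Phi,f)\le\nu^*\Big(\frac2{\lambda_0}\Big)^{r}\sum_{z\in X^+}H(Y_z).
\]
\end{theorem}

\subsection{From fingerprints to $\eps$-nets}
The next theorem says that a small subset of a random half of the centers misses many elements, however it is chosen.

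\begin{theorem}\label{thm:miss}
There is a constant $C$ with the following property. Consider a linear system of order $r\ge50$ with $X^+=X$, in which $\nu(x)\le2r/|X|$ for all $x$, and $\nu^*|X|\le e^{-Cr}$. Let $R$ be a uniformly random subset of $X$, and let $S=S(R)\subseteq R$ always have size at most $|X|/1000$. Then
\[
\Pr_{R,\;f\sim\nu}\big[N(f)\cap S=\emptyset\big]\ge e^{-r/10}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $M=\lfloor1/(8\eps)\rfloor$, $r=\lfloor c\ln M\rfloor$ and $\Delta=\lfloor M/r\rfloor$, where $c>0$ is a small constant. Take $X=[r]\times[2M]$. Let $\nu$ be uniform on the lines $y=ax+b$ with $a\in[\Delta]$ and $b\in[M]$; this is Elekes's standard grid. Each line contains exactly $r$ points of $X$. Each point lies on at most $\Delta$ lines, so $\nu(x)\le1/M=2r/|X|$. Also $\nu^*|X|=2r/\Delta\le e^{-Cr}$ if $c$ and $\eps$ are small.

Suppose that every nonempty $R\subseteq X$ has an $\eps$-net $S(R)$ of size at most $|X|/1000$, and put $S(\emptyset)=\emptyset$. Since $\eps|R|\le r/4$, the net meets every line that has at least $r/4$ points of $R$. By Hoeffding's inequality, a fixed line of the system has fewer than $r/4$ points of a random $R$ with probability at most $e^{-r/8}$. This contradicts Theorem~\ref{thm:miss}. Hence some $R$ needs more than $|X|/1000=\Omega(\frac1\eps\log\frac1\eps)$ points in every $\eps$-net.
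\end{proof}

\subsection{From fingerprints to line covers}\label{sec:config}
\noindent\textbf{The configuration:}
Let $T_0$ and $c_0$ be sufficiently large constants. The parameters are:
\begin{itemize}
\item a distribution $\mu$ on $[m]\times[m]$ whose two marginals are uniform;
\item an integer $T\ge T_0$;
\item a prime $D\equiv1\pmod4$ with $\max\{m,9T^2\}<D=O(m+T^2)$, and a factorization $D=\zeta\bar\zeta$ in $\Z[i]$;
\item an integer $M\ge(DT^T)^{c_0}$.
\end{itemize}
Such a prime exists by the prime number theorem for progressions, and $D,\zeta$ can be found by exhaustive search. Put
\[
K=mM^2\sqrt D,\qquad \Lambda=100D^2M^2,\qquad Q=\{a+bi:a,b\in[M]\}.
\]
We identify the plane with $\mathbb C$. For every tuple $(u,v,y_1,y_2)$ with $\mu(u,v)>0$ and $y_1,y_2\in Q$, define the point
\begin{equation}\label{eq:point}
f=\xi+\Lambda\eta,\qquad\text{where}\quad \xi=\zeta y_1+v,\quad \eta=\zeta(\bar\zeta y_2+u).
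\end{equation}
Distinct tuples give distinct points (Lemma~\ref{lem:geo}). Let $F$ be the set of these points, with $\nu(f)=\mu(u,v)/M^4$.

The \emph{left directions} are $t+i$ and the \emph{right directions} are $\zeta(t+i)$, for the integers $T<t\le2T$. A line through a point of $F$ in one of these directions is a \emph{left} or \emph{right} line. These lines form the set $X$ of principal centers. The set $X^+$ contains, in addition, every line through two points of $F$. We obtain a linear system of order $2T$.

\medskip\noindent\textbf{The random instance:}
Let $\Omega$ be a nonempty set of \emph{tags}, with $\ln|\Omega|\le T$. A \emph{rule} decides for each $f\in F$, from the tags of the lines in $N(f)$, whether $f$ is kept. It is \emph{monotone} if a kept point stays kept when an untagged line receives a tag.

\begin{center}
\fbox{\begin{minipage}{14cm}
\textbf{Algorithm} \textsc{Line-Instance}$(F,\Omega,\text{rule})$\\[1mm]
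1.\ Independently for each $x\in X$: with probability $p=T^{-3}$, give $x$ a uniformly random tag $\omega_x\in\Omega$. Otherwise leave it untagged, and write $\omega_x=\bot$.\\
2.\ Return the set $P$ of points of $F$ that the rule keeps.
\end{minipage}}
\end{center}

Our main theorem on covers replaces a small cover of $P$ by a choice that is made separately on each line.

\begin{theorem}\label{thm:transfer}
Suppose that the rule is monotone, and that $\cover(P)\le K/2000$ with probability at least $1/10$. Then one can declare some principal lines \emph{open}, and choose for each open line $x$ a set $\Omega_x\subseteq\Omega$ with $|\Omega_x|\ge|\Omega|/2$, so that the following holds for a set of points $f$ of $\nu$-measure at least $1/2$.
\begin{enumerate}
\item At most $T/4$ lines of $N(f)$ are not open.
\item If each open $x\in N(f)$ gets an independent uniform tag from $\Omega_x$, and the other lines are untagged, then $f$ is kept with probability less than $1/2$.
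\end{enumerate}
\end{theorem}

Theorems~\ref{thm:hard} and~\ref{thm:weak} follow from two choices of the rule.

\newpage
\noindent{\bf\Large Appendix}

\section{Road map}
\begin{itemize}
\item Section~\ref{sec:finger} constructs fingerprints and proves Theorem~\ref{thm:finger}.
\item Section~\ref{sec:miss} proves Theorem~\ref{thm:miss}, which completes the bound for $\eps$-nets.
\item Section~\ref{sec:geo} analyzes the lines of the configuration~\eqref{eq:point}.
\item Section~\ref{sec:transfer} proves Theorem~\ref{thm:transfer}.
\item Section~\ref{sec:apps} derives Theorem~\ref{thm:weak}, Theorem~\ref{thm:hard} and Corollary~\ref{cor:bi}.
\end{itemize}

We use four standard facts about probability distributions $\mathcal P$ and $\mathcal Q$.
\begin{description}
\item[(F1)] Their total variation distance is at most $\sqrt{\KL(\mathcal P\|\mathcal Q)/2}$ (Pinsker's inequality).
\item[(F2)] The relative entropy of the law of $(Y_1,\dots,Y_r)$ from the product of its marginals is $\sum_tI(Y_t;Y_1,\dots,Y_{t-1})$. For the law of $Y_{N(f)}$ given $\Phi$, it is therefore at most $J(\Phi,f)$.
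\item[(F3)] If $\mathcal Q$ is a product distribution, then the marginals satisfy $\sum_t\KL(\mathcal P_t\|\mathcal Q_t)\le\KL(\mathcal P\|\mathcal Q)$.
\item[(F4)] Every event $A$ satisfies $\mathcal P(A)\le\KL(\mathcal P\|\mathcal Q)+2\mathcal Q(A)$. This follows from $\E_{\mathcal P}\varphi\le\KL(\mathcal P\|\mathcal Q)+\ln\E_{\mathcal Q}e^{\varphi}$ with $\varphi=\one_A$.
\end{description}
The binary entropy satisfies $H_b(s)\le s\ln(1/s)+s$. Consequently, for $s\in[0,1]$ and $N\ge1$,
\begin{equation}\label{eq:Hb}
H_b(s)\le3s^{2/3}\qquad\text{and}\qquad H_b(s)\le s(1+\ln N)+1/N.
\end{equation}

\section{Fingerprints}\label{sec:finger}
\begin{proof}[Proof of Theorem~\ref{thm:finger}]
For each $x\in X$, let $Y_{x,1},Y_{x,2},\dots$ be further copies of $Y_x$, with all variables independent given $\Theta$. For a vector $\nn\in\Z_{\ge0}^X$, let $O(\nn)$ be the list of all $Y_{x,k}$ with $1\le k\le n_x$. Define
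\[
H_z(\nn)=H(Y_z\mid O(\nn)),\qquad \partial_xH_z(\nn)=H_z(\nn)-H_z(\nn+\one_x)\ge0.
\]
Choose the $n_x$ independently with $\Pr[n_x=k]=(1-\lambda)\lambda^k$, and write $\E_\lambda$ for the expectation over this choice. The fingerprint is $\Phi=(\nn,O(\nn))$, for a value $\lambda\in[\lambda_0/2,\lambda_0]$ that we fix below.

The vector $\nn$ is independent of $\Theta$, and $\E_\lambda n_x=\lambda/(1-\lambda)\le2\lambda_0$. Hence
\[
I(\Theta;\Phi)\le H(O(\nn)\mid\nn)\le2\lambda_0\sum_{x\in X}H(Y_x).
\]

We now choose $\lambda$. Let $G$ be a bounded non-increasing function of one coordinate. Then $\E_\lambda G=G(0)-\sum_{k\ge0}\lambda^{k+1}(G(k)-G(k+1))$, so
\[
-\frac{d}{d\lambda}\E_\lambda G=\sum_{k\ge0}(k+1)\lambda^k\big(G(k)-G(k+1)\big)\ge\E_\lambda\big[G(n)-G(n+1)\big].
\]
Applying this to every coordinate gives $-\frac{d}{d\lambda}\E_\lambda H_z\ge\sum_{x\in X}\E_\lambda\partial_xH_z$. We have $0\le H_z\le H(Y_z)$. By summing over $z$ and integrating over $[\lambda_0/2,\lambda_0]$, we find a $\lambda$ in this interval with
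\begin{equation}\label{eq:pairs}
\sum_{z\in X^+}\sum_{x\in X}\E_\lambda\partial_xH_z\le\frac2{\lambda_0}\sum_{z\in X^+}H(Y_z).
\end{equation}

Fix $z\sim f$, and write $A=N(f)\setminus\{z\}=\{x_1,\dots,x_s\}$, where $s\le r$. Observing $Y_x$ for $x\in A$ is equivalent to observing one more copy of it. Thus, for fixed $\nn$,
\[
I(Y_z;Y_A\mid O(\nn))=H_z(\nn)-H_z(\nn+\one_A)=\sum_{t=1}^s\partial_{x_t}H_z\big(\nn+\one_{\{x_1,\dots,x_{t-1}\}}\big).
\]
For $B\subseteq X$, the probability of the vector $\nn$ is $\lambda^{-|B|}$ times that of $\nn+\one_B$. So $\E_\lambda G(\nn+\one_B)\le\lambda^{-|B|}\E_\lambda G(\nn)$ for every $G\ge0$, and
\[
I(Y_z;Y_A\mid\Phi)\le\lambda^{-(r-1)}\sum_{x\in A}\E_\lambda\partial_xH_z.
\]
Multiply by $\nu(f)\le\nu^*$ and sum over all $z\sim f$. Each pair $(z,x)$ of distinct centers occurs for at most one $f$. Together with~\eqref{eq:pairs}, this proves the second bound.
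\end{proof}

\section{From Fingerprints to Missed Elements}\label{sec:miss}
In this section $X^+=X$. For a random function $g:X\to[0,1]$, define
\[
\miss(g)=\E_g\E_{f\sim\nu}\prod_{x\in N(f)}(1-g(x)),\qquad
\langle g\rangle=\frac1{|X|}\sum_{x\in X}\E g(x).
\]
Put $\theta=(4^r\nu^*|X|)^{1/2}$, and assume $\theta\le1$. We first show that $\miss(g)$ can be computed, up to a small error, from very little information about $g$.

\begin{lemma}\label{lem:step}
For every random $g:X\to[0,1]$ and $0<\tau\le1/2$ there is a random variable $\Phi$, generated from $g$ with fresh randomness, such that $h=\E[g\mid\Phi]$ satisfies
\[
I(g;\Phi)\le3|X|\,(\tau\langle g\rangle)^{2/3}\qquad\text{and}\qquad|\miss(g)-\miss(h)|\le2\theta^{\tau}.
\]
\end{lemma}
\begin{proof}
Given $g$, let the $Y_x$ be independent bits with means $\tau g(x)$. Apply Theorem~\ref{thm:finger} with $\Theta=g$ and $\lambda_0=1/2$. By concavity, $I(g;\Phi)\le|X|H_b(\tau\langle g\rangle)$, and~\eqref{eq:Hb} gives the first bound. We also get $\E J\le\theta^2$.

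Consider the polynomial in a complex variable
\[
W(t)=\E\,\E_{f\sim\nu}\Big[\prod_{x\in N(f)}(1-tg(x))-\prod_{x\in N(f)}(1-th(x))\Big].
\]
We need to bound $|W(1)|$. If $|1-t|\le1$ and $s\in[0,1]$, then $|1-ts|\le1$. Hence $|W(t)|\le2$ when $|1-t|\le1$.

Now suppose that $|1-t/\tau|\le1$. The variable $\prod_{x\in N(f)}(1-(t/\tau)Y_x)$ has modulus at most $1$, and its expectation is $\E\prod(1-tg(x))$. Under the product of the marginals of the $Y_x$ given $\Phi$, its expectation is $\prod(1-th(x))$. By (F1), (F2) and Jensen's inequality, $|W(t)|\le2\theta$.

Substitute $t=1/s$. The two discs become the half-planes $\mathrm{Re}\,s\ge1/2$ and $\mathrm{Re}\,s\ge1/(2\tau)$. The function $W(1/s)$ is analytic, and is bounded by $2$ on the first and by $2\theta$ on the second. The point $s=1$ lies a fraction $\tau/(1-\tau)$ of the way from the first boundary line to the second. Hadamard's three-lines theorem gives $|W(1)|\le2\theta^{\tau/(1-\tau)}\le2\theta^\tau$.
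\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:miss}]
Let $\sigma=1/1000$, and fix a constant $\tau_0>0$ with $24\tau_0^{2/3}\le\sigma/180$. If $C$ is large enough, then $\theta^{\tau_0}\le4^{-r}$.

Start with $g_0=\one_S$. Given $g_i$, apply Lemma~\ref{lem:step} with $\tau_i=\tau_02^{-i}$ to obtain $\Phi_i$ and $h_i$, and put
\[
g_{i+1}=1-\sqrt{1-h_i}\ \le\ h_i.
\]
Since $g_{i+1}$ is a function of $\Phi_i$, the sequence $R,\Phi_0,\Phi_1,\dots$ is a Markov chain.

\medskip\noindent\emph{Large values of $h_i$ are rare.}
We claim that
\begin{equation}\label{eq:dom}
h_i(x)\le\Pr[x\in R\mid\Phi_i].
\end{equation}
For $i=0$ this holds because $S\subseteq R$. If it holds for $i$, then $g_{i+1}(x)\le\Pr[x\in R\mid\Phi_i]=\Pr[x\in R\mid\Phi_i,\Phi_{i+1}]$. Taking the expectation given $\Phi_{i+1}$ proves it for $i+1$.

Whenever $h_i(x)>3/4$, by~\eqref{eq:dom} and (F1) the conditional law of $\one_{x\in R}$ has relative entropy at least $1/8$ from a fair bit. By (F3) and data processing,
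\begin{equation}\label{eq:rare}
\frac1{|X|}\sum_x\Pr\big[h_i(x)>3/4\big]\le\frac{8\,I(R;\Phi_i)}{|X|}\le\frac{8\,I(g_i;\Phi_i)}{|X|}\le24(\tau_i\langle g_i\rangle)^{2/3}.
\end{equation}

\noindent\emph{The density halves.}
We prove by induction that
\begin{equation}\label{eq:moments}
\langle g_i^2\rangle\le\sigma\,(0.45)^i\qquad\text{and}\qquad\langle g_i\rangle\le6\sigma\,2^{-i}.
\end{equation}
Both hold for $i=0$. Assume that they hold up to $i$. If $h_i(x)\le3/4$, then
\[
g_{i+1}(x)=\frac{h_i(x)}{1+\sqrt{1-h_i(x)}}\le\frac23h_i(x).
\]
By Jensen's inequality, $\langle h_i^2\rangle\le\langle g_i^2\rangle$. Also $\tau_i\langle g_i\rangle\le\tau_04^{-i}$ and $4^{-2/3}<0.45$. So~\eqref{eq:rare} gives
\[
\langle g_{i+1}^2\rangle\le\frac49\langle g_i^2\rangle+24\tau_0^{2/3}(0.45)^i\le\Big(\frac49+\frac1{180}\Big)\sigma(0.45)^i=\sigma(0.45)^{i+1}.
\]
Next, $2g_{i+1}=h_i+g_{i+1}^2$ and $\langle h_i\rangle=\langle g_i\rangle$. Therefore
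\[
2^{i+1}\langle g_{i+1}\rangle=\langle g_0\rangle+\sum_{l=1}^{i+1}2^{l-1}\langle g_l^2\rangle\le\sigma+\frac\sigma2\sum_{l\ge1}(0.9)^l\le6\sigma.
\]
This proves~\eqref{eq:moments}.

\medskip\noindent\emph{Going back.}
Let $k$ be the least integer with $2^k\ge24\sigma r$. Then $k\ge1$ and $2^k\le48\sigma r\le r$. Since $\prod(1-a_x)\ge1-\sum a_x$ for $a_x\in[0,1]$,
\[
\miss(g_k)\ge1-\sum_x\nu(x)\,\E g_k(x)\ge1-2r\langle g_k\rangle\ge1/2.
\]
We show by downward induction that $\miss(g_i)\ge2\cdot4^{-2^{k-i}}$, which we have just proved for $i=k$. As $1-h_i=(1-g_{i+1})^2$, the Cauchy--Schwarz inequality gives
\[
\miss(h_i)\ge\miss(g_{i+1})^2\ge4\cdot4^{-2^{k-i}}.
\]
The error in Lemma~\ref{lem:step} is $2\theta^{\tau_i}\le2\cdot4^{-r2^{-i}}\le2\cdot4^{-2^{k-i}}$, which completes the induction. Finally,
\[
\Pr[N(f)\cap S=\emptyset]=\miss(g_0)\ge4^{-48\sigma r}\ge e^{-r/10}.\qedhere
\]
\end{proof}

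\section{Lines in the Configuration}\label{sec:geo}
We use the notation of Section~\ref{sec:config}. For $a,b\in\mathbb C$, let $\det(a,b)=\mathrm{Im}(\bar ab)$. A Gaussian integer is \emph{primitive} if its two coordinates are coprime.

The numbers $\zeta$ and $\bar\zeta$ are Gaussian primes of modulus $\sqrt D$, and the integers $0,\dots,D-1$ represent all residues modulo either one. In particular, a rational integer that is divisible by $\zeta$ or by $\bar\zeta$ is divisible by $D$.

A left direction $w$ is primitive and satisfies $T<|w|<3T<\sqrt D$. So neither $\zeta$ nor $\bar\zeta$ divides $w$. The right direction $\zeta w$ is also primitive. Indeed, a rational prime that divides $\zeta w$ divides $Dw$, so it equals $D$, and then $\bar\zeta$ would divide $w$. Hence the $2T$ directions are pairwise non-parallel.

\begin{lemma}\label{lem:geo}
Distinct tuples give distinct points in~\eqref{eq:point}. Moreover:
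\begin{enumerate}
\item $|X|\le500\,T^3K$.
\item The points of $F$ on a left line all have the same $u$, and those on a right line all have the same $v$.
\item Every line $z$ in the plane has $\nu(z)\le9/K$. Every principal line $x$ has $\nu(x)\le9/(T^2K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\xi|,|\eta/\zeta|\le3M\sqrt D$. For two tuples, write $\delta\xi,\delta\eta,\delta u,\dots$ for the differences, so that $|\delta\xi|,|\delta\eta|\le6DM$. Since $\Lambda>6DM$, the point $f$ determines $\xi$ and $\eta$. These determine $v$ modulo $\zeta$ and $u$ modulo $\bar\zeta$. As $m<D$, they determine the tuple.

(i) The line through $f$ in a left direction $w$ is determined by the two integers
\[
\det(w,\xi)\qquad\text{and}\qquad\det(w,\eta)=D\det(w,y_2)+u\det(w,\zeta).
\]
The first takes at most $19TM\sqrt D$ values, and the second at most $13mTM$ values. In a right direction $\zeta w$, the same two bounds hold for
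\[
\det(\zeta w,\eta)=D\det(w,\eta/\zeta)\qquad\text{and}\qquad\det(\zeta w,\xi)=D\det(w,y_1)+v\det(\zeta w,1).
\]
Each direction therefore has at most $250T^2K$ lines.

(ii) and (iii). A line with at most one point of $F$ has measure at most $M^{-4}$ and satisfies the claims. Consider any other line, and the differences $(\delta\xi,\delta\eta)$ between its points. There are three cases.

\emph{Case 1: some difference has $\det(\delta\xi,\delta\eta)\ne0$.} Every other difference $(\delta\xi',\delta\eta')$ satisfies
\[
\det(\delta\xi,\delta\xi')+\Lambda\big(\det(\delta\xi,\delta\eta')+\det(\delta\eta,\delta\xi')\big)+\Lambda^2\det(\delta\eta,\delta\eta')=0.
\]
The three coefficients are integers of absolute value less than $\Lambda$, so they all vanish. The outer two give $\delta\xi'=s\,\delta\xi$ and $\delta\eta'=s'\delta\eta$ for real $s,s'$. The middle one gives $s=s'$. Thus, for fixed $(u,v)$, the pairs $(y_1,y_2)$ on the line are collinear in $[M]^4$. There are at most $M$ of them, so the line has measure at most $M^{-3}\le1/K$.

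A principal line is never in Case 1. Its direction $d$ has $|d|<D$, so the equation $\det(d,\delta\xi)+\Lambda\det(d,\delta\eta)=0$ forces both terms to vanish.

In the remaining cases every $\delta\xi$ and $\delta\eta$ is parallel to the line. They are therefore integer multiples of its primitive direction $d$.

\emph{Case 2: $\zeta$ does not divide $d$.} Put $e=d$. Write $\delta\eta=\zeta(\bar\zeta\,\delta y_2+\delta u)=kd$ with $k\in\Z$. Then $\zeta\mid k$, so $D\mid k$, and so $\bar\zeta\mid\delta u$. Hence $\delta u=0$ and $\delta y_2\in\Z e$. If also $\delta v=0$, then $\zeta\,\delta y_1=k'd$ with $k'\in\Z$. Again $D\mid k'$, and $\delta y_1\in\Z\bar\zeta e$.

\emph{Case 3: $d=\zeta e$ with $e\in\Z[i]$.} Now $\delta\xi=\zeta\,\delta y_1+\delta v\in\Z\zeta e$. Hence $\delta v=0$ and $\delta y_1\in\Z e$. If also $\delta u=0$, then $\delta y_2=\delta\eta/D$ is a Gaussian integer parallel to $d$, so $\delta y_2\in\Z\zeta e$.

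Left lines are in Case 2 and right lines are in Case 3, which proves (ii). In both cases one of $u,v$ is constant on the line, and the pairs $(u,v)$ with this value have $\mu$-measure $1/m$. For each such pair, $y_1$ and $y_2$ lie in progressions whose steps have lengths $|e|$ and $|e|\sqrt D$, in some order. The measure of the line is thus at most
\[
\frac1{mM^4}\Big(1+\frac{2M}{|e|}\Big)\Big(1+\frac{2M}{|e|\sqrt D}\Big).
\]
We always have $|e|\ge1$, and principal lines have $|e|\ge T$. Since $M\ge T\sqrt D$, this proves (iii).
\end{proof}

The next lemma says that two parties who know only $u$ and only $v$, respectively, can use shared randomness to sample a left and a right line through a random point.

\begin{lemma}\label{lem:couple}
Fix a left direction $w$ and a right direction $\zeta w'$. There are jointly distributed random lines $(L_u)_{u\in[m]}$ and $(L'_v)_{v\in[m]}$ such that the following two distributions are within total variation distance $16T\sqrt D/M$:
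\begin{enumerate}
\item $(u,v,L_u,L'_v)$, where $(u,v)\sim\mu$ is independent of the lines;
\item the pair $(u,v)$ of a point $f\sim\nu$, together with the lines through $f$ in the two directions.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $w$ is invertible modulo $\zeta$, and $w'$ is invertible modulo $\bar\zeta$. So there are integers $0\le k_v,l_u<D$ and Gaussian integers $s_v,s'_u$ with
\[
k_vw=\zeta s_v+v,\qquad l_uw'=\bar\zeta s'_u+u.
\]
They satisfy $|s_v|,|s'_u|\le4T\sqrt D$. Choose $y_1,y_2\in Q$ uniformly and independently, and put $o=\zeta y_1+\Lambda Dy_2$. Let $L_u$ be the line through $o+\Lambda l_u\zeta w'$ in direction $w$. Let $L'_v$ be the line through $o+k_vw$ in direction $\zeta w'$.

These lines meet at $o+k_vw+\Lambda l_u\zeta w'$, which is the point~\eqref{eq:point} for the tuple $(u,v,y_1+s_v,y_2+s'_u)$. Each of the four coordinates of $(y_1,y_2)$ is shifted by at most $4T\sqrt D$. This changes the uniform distribution on $Q^2$ by at most $16T\sqrt D/M$.
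\end{proof}

\section{From Small Covers to Open Lines}\label{sec:transfer}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Put $\kappa=1/2000$ and $\rho=\frac12(p/4)^{2T}$. We work throughout under the law of $\omega=(\omega_x)$ conditioned on the event $\cover(P)\le\kappa K$. We call the original product law the \emph{prior}.

For each $\omega$ in this event, fix a cover $C=C(\omega)$ of $P$ with $|C|\le\kappa K$. We may assume that $C\subseteq X^+$, since a line with only one point of $F$ can be replaced by a principal line. Define
\[
Y_x=(\omega_x,\one_{x\in C})\quad\text{for }x\in X,\qquad Y_z=\one_{z\in C}\quad\text{for }z\in X^+\setminus X.
\]

\noindent\emph{The fingerprint.}
Each principal line has $H(Y_x)\le\ln(2|\Omega|+2)\le2T$. There are at most $|F|^2=M^{O(1)}$ other lines. By the second bound in~\eqref{eq:Hb}, their entropies sum to $O(K\log M)$. Apply Theorem~\ref{thm:finger} with $\Theta=\omega$ and $\lambda_0=T^{-9}$. Since $\nu^*\le M^{-4}$ and $K\le D^2M^2$, we get
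\begin{equation}\label{eq:J}
I(\omega;\Phi)\le4T^{-8}|X|,\qquad
\E J\le(2T^9)^{2T}\cdot O\Big(\frac{T^4D^2\log M}{M^2}\Big)\le\frac{\rho^2}{60}.
\end{equation}
The last inequality holds when $c_0$ is large, because $\rho=T^{-O(T)}$. Write $\Pr_\Phi$ for probability given the value of $\Phi$.

\medskip\noindent\emph{Most lines are open.}
For $x\in X$, let $t_x$ be the total variation distance between the law of $\omega_x$ under $\Pr_\Phi$ and its prior. The expected relative entropy of the law of $\omega$ under $\Pr_\Phi$ from the prior is at most $I(\omega;\Phi)+\ln10$. By (F1), (F3), the Cauchy--Schwarz inequality and Lemma~\ref{lem:geo}(i),
\[
\sum_{x\in X}\E t_x\le\sqrt{|X|\big(4T^{-8}|X|+\ln10\big)}=O(K/T)\le\kappa K,
\]
provided that $T_0$ is large. Define
\[
\Omega_x=\Big\{\tau\in\Omega:\ \Pr\nolimits_\Phi[\omega_x=\tau,\ x\notin C]\ge\frac p{2|\Omega|}\Big\},
\]
and call $x$ open if $|\Omega_x|\ge|\Omega|/2$.

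Suppose that $x$ is not open. The event $\omega_x\in\Omega\setminus\Omega_x$ has some prior probability $s>p/2$. Under $\Pr_\Phi$ it has probability at most $s/2+\Pr_\Phi[x\in C]$. Hence $t_x+\Pr_\Phi[x\in C]\ge p/4$. It follows that the expected number of principal lines that are not open is at most $(4/p)\cdot2\kappa K=8\kappa T^3K$.

\medskip\noindent\emph{Good points.}
Call a pair $(\Phi,f)$ \emph{good} if:
\begin{itemize}
\item[(a)] at most $T/4$ lines of $N(f)$ are not open;
\item[(b)] $\sum_{z\sim f}\Pr_\Phi[z\in C]\le1/4$;
\item[(c)] $J(\Phi,f)\le\rho^2/10$.
\end{itemize}
Let $f\sim\nu$. By Lemma~\ref{lem:geo}(iii), the count in (a) has expectation at most $72\kappa T$, and the sum in (b) has expectation at most $9\kappa$. By Markov's inequality and~\eqref{eq:J}, each condition fails with probability at most $1/6$. We may therefore fix a value of $\Phi$ for which the good points have measure at least $1/2$. This fixes the open lines and the sets $\Omega_x$. Condition (a) is claim (i).

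It remains to prove (ii) for a good $f$. Let $A$ be the event that $f$ is kept and no line of $N(f)$ is in $C$. This event is determined by $Y_{N(f)}$. When it occurs, $C$ must contain a non-principal line $z$ through $f$. For each such $z$, apply (F4) to the joint law of $(Y_z,Y_{N(f)})$ and the product of its two marginals. Summing over $z$ gives
\[
\Pr\nolimits_\Phi[A]\le\sum_{z\sim f,\ z\notin X}\Pr\nolimits_\Phi[A,\ z\in C]\le J(\Phi,f)+2\Pr\nolimits_\Phi[A]\sum_{z\sim f}\Pr\nolimits_\Phi[z\in C].
\]
By (b), $\Pr_\Phi[A]\le2J(\Phi,f)$. Let $\pi$ be the probability of $A$ when the variables $Y_x$, $x\in N(f)$, are drawn independently from their marginals under $\Pr_\Phi$. By (F1), (F2) and (c),
\begin{equation}\label{eq:pi}
\pi\le2J(\Phi,f)+\sqrt{J(\Phi,f)/2}<\rho.
\end{equation}

We now bound $\pi$ from below. If $x\in N(f)$ is open, then each value $(\tau,0)$ of $Y_x$ with $\tau\in\Omega_x$ has probability at least $(p/4)/|\Omega_x|$. If $x$ is not open, then by (b) we have $x\notin C$ with probability at least $3/4\ge p/4$. Since the rule is monotone, $\pi$ is at least $(p/4)^{2T}=2\rho$ times the probability that $f$ is kept in the experiment of (ii). By~\eqref{eq:pi}, that probability is less than $1/2$.
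\end{proof}

\section{Applications: Weak Nets, Line Cover and Projective Clustering}\label{sec:apps}
\subsection{Weak $\eps$-nets}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $m=1$ and $T=\lfloor c\ln\frac1\eps/\ln\ln\frac1\eps\rfloor$. Let $M$ be the largest integer for which $5000K\le T/\eps$. For a small constant $c>0$ and small $\eps$, we have $M\ge(DT^T)^{c_0}$ and $K=\Theta(T/\eps)$.

Use a single tag, and keep $f$ if at least $T$ lines of $N(f)$ are tagged. No point can satisfy both conclusions of Theorem~\ref{thm:transfer}. Hence $\cover(P)>K/2000$ with probability greater than $9/10$. By Lemma~\ref{lem:geo}(i) and Markov's inequality, at most $5000K$ lines are tagged with probability at least $9/10$. Fix an outcome with both properties.

Giving weight $1/T$ to each tagged line is a fractional cover of $P$ of value at most $5000K/T$. Since $n=|P|\le M^4$, the integrality gap is $\Omega(T)=\Omega(\log n/\log\log n)$.

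Now apply point--line polarity about an origin that lies on no tagged line. The tagged lines become a set $P^*$ of at most $T/\eps$ points. Each point of $P$ becomes a line with at least $T\ge\eps|P^*|$ points of $P^*$. The polar of a weak $\eps$-net of $P^*$ is thus a cover of $P$. So the net has more than $K/2000=\Omega(T/\eps)$ points.
\end{proof}

\subsection{From label cover to line cover}
An instance of \emph{label cover} is a bipartite graph with $m$ edges, an alphabet $\Sigma$, and a relation $\Pi_{uv}\subseteq\Sigma^2$ for each edge $(u,v)$. Its \emph{value} is the largest fraction of the edges whose relations are satisfied by a labeling of the vertices. A reduction from 3SAT has \emph{soundness} $\delta$ if it maps satisfiable formulas to instances of value $1$, and all other formulas to instances of value at most $\delta$.

\begin{theorem}[known]\label{thm:pcp}
Let $s$ be the size of the 3SAT formula.
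\begin{enumerate}
\item \textup{\cite{MR,DS}} For every $\gamma>0$ there is a polynomial time reduction with $\log|\Sigma|\le(\log s)^\gamma$ and soundness $(\log s)^{-3}$, for all large $s$.
\item \textup{\cite{ALMSS,Raz}} For every $\ell\ge1$ there is a reduction in time $s^{O(\ell)}$ with $\log|\Sigma|=O(\ell)$ and soundness $2^{-\ell}$.
\end{enumerate}
\end{theorem}

Part (i) is the usual combination of the two cited results. Moshkovitz and Raz give projection games of size $s^{1+o(1)}\poly(1/\delta)$, with soundness $\delta$ and $\log|\Sigma|\le\delta^{-c}$ for an absolute constant $c$. Dinur and Steurer show that the $k$-fold repetition of such a game has soundness $(4\delta)^{k/4}$. One takes $\delta=(\log s)^{-\gamma/(2c)}$ and a large constant $k$.

\begin{theorem}\label{thm:reduce}
Given a label cover instance and a power of two $q\ge2$, let $T$ be the least power of two that is at least $\max\{T_0,4q\ln(4|\Sigma|)\}$. In randomized time $\poly(m,|\Sigma|)\cdot T^{O(T)}$ one can construct a set $P\subset\Z^2$ and a number $K$ such that:
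\begin{enumerate}
\item if the value is $1$, then $\cover(P)\le5000K/q$ with probability at least $9/10$;
\item if the value is at most $2^{-12}q^{-2}$, then $\cover(P)>K/2000$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}
\begin{proof}
Replace each vertex by as many copies as its degree, so that each side is indexed by $[m]$. Let $\mu$ choose a uniformly random edge, and then a uniformly random copy of each endpoint. Both marginals of $\mu$ are uniform. Give each pair of copies the relation of the original edge, or the intersection of the relations if there are parallel edges. Value $1$ is preserved. The value with respect to $\mu$ is at most the original value, because every original vertex can take the label of a random copy.

Build the configuration of Section~\ref{sec:config} with $M=\lceil(DT^T)^{c_0}\rceil$. Embed $\Sigma$ in $\mathbb F_q^{\,l}$ with $l$ minimal, and let $\Omega=\mathbb F_q^{\,l}\times\mathbb F_q$. Then $\ln|\Omega|\le\ln(q^2|\Sigma|)\le T$. A tag $(h,h_0)$ \emph{accepts} the label $a$ if $\langle h,a\rangle=h_0$. A uniform tag accepts each label with probability $1/q$, and these events are pairwise independent. We run \textsc{Line-Instance} with the following monotone rule:
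\begin{quote}
Keep the point $f$ of the tuple $(u,v,y_1,y_2)$ if, for every $(a,b)\in\Pi_{uv}$, some left line through $f$ has a tag that accepts $a$, or some right line through $f$ has a tag that accepts $b$.
\end{quote}
There are at most $m^2M^4$ points, so the running time is as claimed.

\medskip
(i) Fix a labeling that satisfies every edge. By Lemma~\ref{lem:geo}(ii), each principal line belongs to a single vertex. Select the line if it has a tag that accepts the label of that vertex. By the rule, the selected lines cover $P$. Their expected number is $p|X|/q\le500K/q$, and Markov's inequality gives the claim.

\medskip
(ii) Suppose that $\cover(P)\le K/2000$ with probability at least $1/10$, and apply Theorem~\ref{thm:transfer}. We show that the value exceeds $2^{-12}q^{-2}$. For an open line $x$, define its \emph{list}
\[
\Sigma_x=\{a\in\Sigma:\ \text{a uniform tag from $\Omega_x$ accepts $a$ with probability less than } 1/(2q)\}.
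\]
All other lines have empty lists.

We first bound the size of a nonempty list. Let $Z$ be the number of labels in $\Sigma_x$ that a uniform tag from $\Omega$ accepts. Its mean is $|\Sigma_x|/q$, and its variance is at most $|\Sigma_x|/q$. Conditioning on $\Omega_x$, an event of probability at least $1/2$, lowers the mean by at least $|\Sigma_x|/(2q)$. Thus $\frac12(|\Sigma_x|/2q)^2\le|\Sigma_x|/q$, that is, $|\Sigma_x|\le8q$.

Let $f$ be a point that satisfies both conclusions of Theorem~\ref{thm:transfer}, and let $(u,v)$ be its edge. Call a label \emph{left-popular} if it is in the lists of at least $T/4$ left lines through $f$. Define \emph{right-popular} labels in the same way.

If $a$ is not left-popular, then at least $T/2$ left lines through $f$ are open and do not list $a$. In the experiment of Theorem~\ref{thm:transfer}(ii), the probability that none of their tags accepts $a$ is at most $e^{-T/(4q)}\le1/(4|\Sigma|)$. The same holds on the right. So with probability at least $1/2$, on each side, every label that is not popular is accepted. If no pair in $\Pi_{uv}$ consisted of a left-popular and a right-popular label, then $f$ would be kept with probability at least $1/2$. Hence such a pair exists.

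Choose a left and a right direction uniformly and independently. Label each line independently by a uniform member of its list, or arbitrarily if the list is empty. For $f\sim\nu$, the labels of the two lines through $f$ in the chosen directions satisfy $\Pi_{uv}$ with probability at least
\[
\frac12\cdot\Big(\frac14\cdot\frac1{8q}\Big)^2=2^{-11}q^{-2}.
\]
Fix directions and labels of lines that achieve this bound. Draw the lines of Lemma~\ref{lem:couple}, give each left vertex $u$ the label of $L_u$, and give each right vertex $v$ the label of $L'_v$. The expected $\mu$-measure of the satisfied edges is at least
\[
2^{-11}q^{-2}-16T\sqrt D/M>2^{-12}q^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
An algorithm with approximation factor at most $q/10^7$ distinguishes the two cases of Theorem~\ref{thm:reduce} with bounded error.

(i) We may assume that $\gamma<1$. Use Theorem~\ref{thm:pcp}(i) with $\gamma/3$, and take $q=\Theta((\log s)^{1-2\gamma/3})$. For large $s$, the soundness is below $2^{-12}q^{-2}$. We have $T=O((\log s)^{1-\gamma/3})$, so $T^{O(T)}=s^{o(1)}$. The reduction therefore runs in polynomial time and produces $n\le\poly(s)$ points. Finally, $(\log n)^{1-\gamma}=o(q)$.

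(ii) Take $q=\Theta(\log s/\log\log s)$, and use Theorem~\ref{thm:pcp}(ii) with $\ell=12+2\log_2q$. Then $T=O(\log s)$, so the running time and $n$ are at most $s^{O(\log\log s)}$. It follows that $\log n/(\log\log n)^2=O(q)$.
\end{proof}

\subsection{Bicriteria for projective clustering}
\begin{proof}[Proof of Corollary~\ref{cor:bi}]
Let $j=1$, and let $P$ be an instance of line cover. Run the bicriteria algorithm for $k=1,\dots,n$, and keep the smallest output that covers $P$. For $k=\cover(P)$ the optimal cost is $0$, so that output covers $P$ whatever $\alpha$ is. We obtain a $(\log n)^{1-\gamma}$-approximation for line cover, contrary to Theorem~\ref{thm:hard}(i).

For $j\ge2$, let $W$ consist of $jn$ points on the moment curve in $\REAL^{j-1}$, and consider $P\times W\subset\REAL^{j+1}$. A cover of $P$ by $k$ lines gives a cover of $P\times W$ by $k$ flats of dimension $j$.

Conversely, take a cover of $P\times W$ by at most $n$ such flats. For each $a\in P$, one of them contains $j$ points of $\{a\}\times W$. These points are affinely independent, so the flat contains $\{a\}\times\REAL^{j-1}$. It is thus the product of $\REAL^{j-1}$ with a line through $a$, and these lines cover $P$. An output with more than $n$ flats can be replaced by the trivial cover with $n$ lines. Since $|P\times W|=jn^2$, we obtain an $O((\log n)^{1-\gamma})$-approximation for line cover. This contradicts Theorem~\ref{thm:hard}(i), applied with $\gamma/2$.
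\end{proof}

\end{document}
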